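# Approximate k-Cover in Hypergraphs: A Short Proof for Coverage Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate $k$-cover, one samples hyperedges from a weighted hypergraph in order to find $k$ nodes that cover as much weight as possible. Nguyen, Thai, Thai, Vu and Dinh showed that their bounded coverage algorithms (BCA) achieve a $(1-1/e-\epsilon)$-approximation in $O(\epsilon^{-2}n\log n)$ space. Their proof confines the random number of samples to a range, cuts that range into geometric intervals, and applies a Bernstein-type inequality on each. We give a short, elementary proof that never estimates the number of samples. It compares each bad solution directly with the optimum through one product of independent factors. The proof covers the whole BCA family and every threshold $z\ge e\,\epsilon^{-2}\ln\big(\binom nk/\delta\big)$, where $\delta$ is the failure probability. The original threshold lies in this range.

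## 1 Introduction

Given sampling access to the hyperedges of a hypergraph on $n$ nodes, *approximate $k$-cover* asks for $k$ nodes that meet a random hyperedge with the largest possible probability. In influence maximization, for example, there are exponentially many hyperedges, and even storing a sufficient sample can exhaust the available memory.

The BCA algorithms of Nguyen et al. [10] save memory by alternating between sampling and greedy selection, discarding every sample that is already covered. A threshold $z$ determines when the next node is selected. The main theorem of [10] (Theorem 1 there) states that an explicit threshold $z^*=O(\epsilon^{-2}k\log n)$ gives a $(1-1/e-\epsilon)$-approximation with probability at least $1-\delta$. Most of its proof deals with the fact that the number $T$ of samples depends on the samples themselves.

In this paper, we show that $T$ can be ignored. Up to rounding, BCA stops with its output covering at least $(1-1/e)z$ samples and the optimal solution covering at most $z$. A bad solution can therefore be returned only if it wins a race against the optimum. The chance that it *ever* does so has a bound that involves neither the duration of the race nor the optimal value.

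Our contributions are the following.

- We reprove the main theorem of [10] from a greedy recurrence (Lemma 1), a bound on the race (Lemma 3), and one union bound. The only concentration tool is Ville's inequality, whose short proof is included.
- We keep the algorithm, the class of upper-bound functions, and the ranges of $\epsilon$ and $\delta$ unchanged. The threshold we need has a closed form and is smaller than $z^*$.
- We include the space and time bounds, so that the full guarantee can be checked without consulting [10].

## 2 Preliminaries

**Weighted hypergraph.** Let $\mathcal H=(V,\mathcal E,w)$ have $n$ nodes and nonnegative hyperedge weights summing to one. A set $S\subseteq V$ *covers* the hyperedges it intersects, and $\mathbf{Cov}_w(S)$ denotes their total weight. Fix $1\le k\le n$ and a $k$-set $S^*$ of maximum weighted coverage $\mathsf{OPT}$. We assume $\mathsf{OPT}>0$, since otherwise every sample is empty. Throughout,
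$$\rho=1-1/e .$$

**Sample oracle.** The oracle supplies an infinite sequence $E_1,E_2,\dots$ of independent hyperedges with distribution $w$, of which an algorithm reads a prefix. Thus $\Pr[E_t\cap S\neq\emptyset]=\mathbf{Cov}_w(S)$ for each fixed $S$. We write
$$C_t(S)=\big|\{j\le t: E_j\cap S\ne\emptyset\}\big| .$$

**Definition 1 (Approximate $k$-cover).** Given the oracle, $0<\epsilon<\rho$ and $0<\delta<1$, output a $k$-set $\hat S$ such that
$$\Pr\big[\mathbf{Cov}_w(\hat S)\ge(\rho-\epsilon)\mathsf{OPT}\big]\ge1-\delta .$$

We call a $k$-set $S$ *bad* if $\mathbf{Cov}_w(S)<(\rho-\epsilon)\mathsf{OPT}$.

**Ville's inequality [14].** Let $M_t=W_1\cdots W_t$, with $M_0=1$, where the $W_j$ are i.i.d., nonnegative, and of mean at most one. Then for every $\lambda>0$,
$$\Pr[M_t\ge\lambda\text{ for some }t]\le1/\lambda. \tag{1}$$
Appendix A proves this by induction.

### 2.1 Applications and Related Work

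**Sampled coverage.** Influence maximization is an instance of $k$-cover whose hyperedges are reverse reachable sets [1]. Landmark selection [11] is an instance whose hyperedges come from shortest paths. The standard analysis shows that enough samples have been drawn and then that empirical coverages are accurate. Recent examples, for other algorithms, are [12, Section 4] and [15, Theorem 3.7]. Joining these two steps takes care when the sample size is random, as Chen [2] pointed out for the IMM algorithm [13].

**Coverage thresholds.** Sampling until a count reaches a threshold is the stopping rule of Dagum et al. [3], which was applied to greedy coverage in [9]. Such rules are usually analyzed by passing to deterministic sample sizes of order $z/\mathsf{OPT}$ and bounding upper and lower tails separately. The proof in [10] follows this pattern, and it is the only earlier proof of the BCA guarantee that we know. Table 1 compares it with ours.

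**Table 1: Ingredients of the two proofs.**

| | Nguyen et al. [10] | Here |
|---|---|---|
| Deterministic part | Greedy recurrence | The same |
| Concentration tool | Maximal Bernstein-type inequality, from [4] | Inequality (1), proved here |
| Number of samples | Confined to a range $[T^*,cT^*]$ | Not estimated |
| Case analysis | Geometric intervals, two failure events in each | None |
| Splitting of $\epsilon$ | Between the optimum and the bad sets | None |

**Product potentials.** The technique of Lemma 3 is not new. The closest work is that of Koufogiannakis and Young [6] on packing and covering linear programs, which builds on Grigoriadis and Khachiyan [5]. Their Lemma 1 multiplies powers of $1+\epsilon$ by powers of $1-\epsilon$ and drops a negative cross term, as we do. Their Lemma 10 compares two sums at a stopping time, and it could replace our Lemma 3 with a slightly better constant. Direct comparison of success counts is also classical in sequential selection [7]. What we add is the observation that one such comparison replaces the entire probabilistic analysis of BCA.

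## 3 Coverage Thresholding Algorithm

We recall the algorithm, establish its properties for any threshold, and then choose the threshold.

### 3.1 Reduced Sketch & the BCA Family

BCA maintains a partial solution $S$, the number $d_S$ of samples that $S$ covers, and the multiset $\mathcal E_r$ of the remaining samples, called the *reduced sketch*. Let $\deg(v)$ be the number of hyperedges of $\mathcal E_r$ that contain $v$, and let $\Delta=\max_{v\notin S}\deg(v)$.

**Algorithm 1: BCA [10].**

```
Input: budget k, threshold z > 0, upper-bound function f, sample oracle
S ← ∅;  d_S ← 0;  E_r ← ∅
repeat k times:
    while f(S, d_S, E_r) < z:                              (draw)
        read the next hyperedge E
        if E meets S then d_S ← d_S + 1 else store E in E_r
    choose u ∉ S with deg(u) = Δ                           (selection)
    d_S ← d_S + deg(u);  S ← S ∪ {u}
    delete from E_r the hyperedges that contain u
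return S
```

**Upper-bound function.** As in [10], $f$ may be any function that satisfies
$$\max_{|A|=k}C_t(A)\;\le\; f(S,d_S,\mathcal E_r)\;\le\; f_r:=d_S+k\Delta \tag{2}$$
whenever it is evaluated, where $t$ is the number of draws so far. The left inequality is what "upper-bound function" means in [10]. The right one is the hypothesis of their theorem.

The *requirement function* $f_r$ itself qualifies, because any $k$ nodes cover at most $d_S$ discarded samples and at most $k\Delta$ stored ones.

### 3.2 Analysis for any threshold $z$

The two lemmas of this subsection, and their arguments, are those of [10, Lemmas 3 and 4]. The first rests on the greedy recurrence of [8]. We allow $z$ to be real, since $z^*$ need not be an integer.

**Solution guarantee analysis.**

**Lemma 1.** *Let $f$ satisfy (2) and let $Z=\lceil z\rceil$. Almost surely BCA halts. Its number of draws $T$ and its output $\hat S$ satisfy*
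$$C_T(A)\le Z\ \text{ for every $k$-set }A,\qquad\text{and}\qquad C_T(\hat S)\ge\rho Z .$$

*Proof.* A draw occurs only when $C_t(A)\le f<z$, and it raises the integer $C_t(A)$ by at most one. So $C_t(A)\le Z$ throughout the run. Since $C_t(S^*)\to\infty$ almost surely along the oracle's sequence, BCA halts.

A selection occurs only when $d_S+k\Delta\ge f\ge z$. The left side is an integer, so $\Delta\ge(Z-d_S)/k$. Each selection therefore takes the gap $g=Z-d_S$ to at most $(1-1/k)g$, and draws never increase the gap. At the end, $d_S=C_T(\hat S)$ and the gap is at most $(1-1/k)^kZ\le Z/e$. ∎

**Complexity analysis.** As in [10], the time spent by the oracle is excluded. Empty samples do not affect $f_r$, so they are dropped at once and charged to the oracle.

**Lemma 2.** *With $f=f_r$, BCA can be implemented in $O(n\lceil z/k\rceil)$ space and $O(n\lceil z\rceil)$ time.*

*Proof.* A draw requires $k\Delta<z$, so no degree ever exceeds $\lceil z/k\rceil$. The sketch thus holds at most $n\lceil z/k\rceil$ node–hyperedge incidences.

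Every node belongs to some $k$-set, so by Lemma 1 the whole run reads at most $n\lceil z\rceil$ incidences. Each is inserted and deleted at most once. Keep the incidences in doubly linked lists, and keep the unselected nodes in buckets indexed by degree. Inserting or deleting an incidence moves one node to an adjacent bucket and changes $\Delta$ by at most one. Hence $f_r$ and a node of maximum degree can be maintained in $O(1)$ time per incidence. ∎

### 3.3 Analysis of the threshold for a $(1-1/e-\epsilon)$ guarantee

**Solution guarantee analysis.** The next lemma shows that a bad set is unlikely to reach the counts of Lemma 1 at any time. It concerns only the oracle's sequence and does not involve the algorithm.

**Lemma 3.** *Let $0<\epsilon<\rho$ and $Z>0$. For every fixed bad set $S$,*
$$\Pr\big[\,C_t(S)\ge\rho Z\ \text{ and }\ C_t(S^*)\le Z\ \text{ for some }t\,\big]\le\exp(-\epsilon^2Z/e). \tag{3}$$

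*Proof.* Put $b=1-\epsilon(\rho-\epsilon)\in(0,1)$ and
$$M_t=(1+\epsilon)^{C_t(S)}\;b^{\,C_t(S^*)} .$$
Let $X_t$ and $Y_t$ be the indicators that $E_t$ meets $S$ and $S^*$, respectively. Then
$$\frac{M_t}{M_{t-1}}=(1+\epsilon X_t)\big(1-\epsilon(\rho-\epsilon)Y_t\big)\le1+\epsilon\big(X_t-(\rho-\epsilon)Y_t\big).$$
These ratios are positive and i.i.d. Because $S$ is bad, their mean is at most one, whatever the dependence between $X_t$ and $Y_t$. So (1) applies to $M_t$.

Bernoulli's inequality $(1-x)^\rho\le1-\rho x$, with $x=\epsilon-\epsilon^2$, gives
$$(1+\epsilon)^{-\rho}\le(1-\epsilon+\epsilon^2)^\rho\le1-\rho\epsilon+\rho\epsilon^2=b-\epsilon^2/e\le b\exp(-\epsilon^2/e).$$
The first step uses $(1+\epsilon)(1-\epsilon+\epsilon^2)=1+\epsilon^3$. The last uses $b-y\le b(1-y)\le be^{-y}$ for $y\ge0$.

At a time $t$ as in (3), we therefore have
$$M_t\ge\big((1+\epsilon)^\rho\, b\big)^Z\ge\exp(\epsilon^2Z/e),$$
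and (1) gives the bound. ∎

The main theorem now follows from a union bound.

**Theorem 1.** *Let $0<\epsilon<1-1/e$ and $0<\delta<1$, and let $f$ satisfy (2). For every threshold*
$$z\;\ge\; z_0:=\frac{e}{\epsilon^2}\,\ln\frac{\binom nk}{\delta},$$
*the output $\hat S$ of BCA satisfies*
$$\Pr\big[\mathbf{Cov}_w(\hat S)\ge(1-1/e-\epsilon)\,\mathsf{OPT}\big]\ge1-\delta .$$

*Proof.* Let $Z=\lceil z\rceil$ and fix a bad set $S$. If BCA returns $S$, then by Lemma 1 the event in (3) occurs, with $t=T$. There are at most $\binom nk$ bad sets, so
$$\Pr[\hat S\text{ is bad}]\le\binom nk\exp(-\epsilon^2z/e)\le\delta.\qquad∎$$

**The original threshold.** Theorem 1 of [10] is the case $z=z^*$, where
$$z^*=\frac{1+\epsilon_2}{\rho}\Big(2+\tfrac23\epsilon_2(1-\alpha)\Big)\frac{L}{\epsilon_2^{2}},\qquad L=\ln\Big(p\binom nk\Big).$$
Here $0<\alpha<1$, and the other parameters satisfy
$$\epsilon_2=\frac{\sqrt L}{\rho\sqrt{\ln p}+\sqrt L}\cdot\frac{\epsilon}{1+\alpha},\qquad p=\frac{4(1+\lceil\log_{1+\alpha}c\rceil)}{\delta},\qquad c=\frac{1+\epsilon_2}{(1-\epsilon_2)\rho}.$$
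In particular, $0<\epsilon_2<\epsilon$ and $p>1/\delta$. Since $2/\rho=2e/(e-1)>e$, we get
$$z^*>\frac{2}{\rho\,\epsilon^{2}}\ln\frac{\binom nk}{\delta}>z_0 .$$
Our theorem thus contains the original one, with its exact threshold, for all values of the parameters.

**Complexity analysis.** We have $z_0=O\big(\epsilon^{-2}(k\log n+\log(1/\delta))\big)$. The asymptotic bounds of [10] suppress the term in $\delta$. This is valid when $\log(1/\delta)=O(k\log n)$, as for their choice $\delta=1/n$. Lemma 2 and Theorem 1 then give the following.

**Theorem 2.** *If $\log(1/\delta)=O(k\log n)$, then BCA with $f=f_r$ and any threshold $z_0\le z=O(\epsilon^{-2}k\log n)$ solves approximate $k$-cover in $O(\epsilon^{-2}n\log n)$ space and $O(\epsilon^{-2}kn\log n)$ time.*

**Remark.** The adaptive algorithm DTA and the budgeted variant are separate results of [10], and we do not reprove them.

## 4 Conclusion

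The guarantee of BCA depends on two counts at termination: the output covers at least $(1-1/e)\lceil z\rceil$ samples, and the optimum covers at most $\lceil z\rceil$. A single product potential shows that a bad set is exponentially unlikely ever to be in that position. This proves the main theorem of [10] with a smaller threshold and with no analysis of the sample size.

## A Concentration Inequality

For completeness, we give the standard argument for Ville's inequality.

*Proof of (1).* For $x\ge0$, let $q_N(x)=\Pr[xM_t\ge1\text{ for some }0\le t\le N]$. We show by induction on $N$ that $q_N(x)\le x$ for all $x\ge0$. This is immediate if $x\ge1$ or $N=0$. Otherwise, conditioning on $W_1$ gives
$$q_N(x)=\mathbb E\big[q_{N-1}(xW_1)\big]\le x\,\mathbb E[W_1]\le x .$$
Take $x=1/\lambda$ and let $N\to\infty$. ∎
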